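\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Product Sanitisations and the Effective Sample Size:\\ General Laws for Local Privacy with $\e\le 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product sanitisation randomises each row of a database separately. In the standard examples, $n$ rows sanitised with privacy parameter $\e\le1$ are worth about $n\e^2$ rows sanitised with parameter $1$, and about $n\e^2/d$ if each row carries $d$ attributes. We prove general laws of this form for independent, identically distributed rows.

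Given a public random seed, every non-interactive $\e$-private protocol with $n$ rows can be simulated, to within total variation $\eta$, by an $\e'$-private one with $O((n\e^2+\eta^{-2})/\e'^2)$ rows. This holds for all $\e,\e'\le1$, uniformly over data spaces and distributions. The sample complexity of \emph{every} task is therefore proportional to $\e^{-2}$, up to a constant factor and a small fixed change in the failure probability. The same is true for any fixed number of rounds, and up to a logarithm for all sequentially interactive protocols.

For product sanitisations without a seed, on countable attribute domains, we prove a direct sum theorem giving the factor $d$. For bounded queries with values in a Hilbert space, we also show that the optimal mean squared error equals that of a Gaussian noise model with budget $n\e^2/d$, up to universal constants in the error and the budget.
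\end{abstract}

\section{Introduction}

\subsection{Background}

Holohan, Leith and Mason \cite{HLM} gave a common treatment of differential privacy for numerical, categorical and functional data. Their main construction is the \emph{product sanitisation}, which applies one private randomiser independently to every row. They showed that the sanitised database is private and that any query may then be evaluated on it. Their lower bounds on the error concern a single row. This leaves a question at the same level of generality: how much are $n$ sanitised rows worth, when neither the data type nor the query is specified?

The literature on local privacy suggests an answer. Duchi, Jordan and Wainwright \cite{DJW} found that, in a range of estimation problems, privacy reduces the \emph{effective sample size} from $n$ to $n\e^2$, or to $n\e^2/d$ in dimension $d$. The same scalings appear in the lower bounds of Duchi and Rogers \cite{DR}. The quantity $n\e^2$ also governs the known rates for linear functionals \cite{RS}, linear queries \cite{ENU} and distribution testing \cite{ACFST}. Each of these results pairs an information inequality with a mechanism designed for the problem at hand. An information inequality alone does not show that the reports of $n$ very private rows can be reproduced from $O(n\e^2)$ less private ones.

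For arbitrary tasks, the closest result we know is the equivalence between local protocols and statistical queries, due to Kasiviswanathan et al.\ \cite{KLNRS}. It allows $\e$ to be changed at a polynomial cost in $n$. Other general simulations reduce reports to one bit \cite{BS}, remove the parameter $\delta$ \cite{BNS}, or restrict interaction \cite{JMNR}. None gives the rate of exchange between $n$ and $\e$. Quadratic rates of exchange are known in two other settings: communication over noisy channels \cite{BM}, and noisy queries to the bits of a fixed string \cite{BB}. The difficulty here is that every row may be asked a different question about an arbitrary distribution. A simulation with $n\e^2$ rows has far fewer rows than questions.

\subsection{Our Results}

All of our results assume independent, identically distributed rows and privacy parameters in $(0,1]$.

\begin{itemize}
\item Every $r$-round $\e$-private protocol with $n$ rows is simulated, to within total variation $\eta$, by an $r$-round $\e'$-private protocol with a public seed and $O((n\e^2+r^3\eta^{-2})/\e'^2)$ rows (Theorem~\ref{thm:rounds}). The implied constant is universal.

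\item For sequentially interactive protocols with any number of rounds, and for fixed $\eta$, the same rate of exchange holds up to a factor $\log(n\e^2+2)$ (Theorem~\ref{thm:seq}). These two theorems determine how the sample complexity of every task depends on $\e$, up to the stated factors and a change of $\eta$ in the failure probability (Corollary~\ref{cor:law}).

\item Suppose that a product sanitisation solves a task for each of $d$ attributes from a countable domain, whatever their joint distribution. Then a protocol with a seed that divides the rows among the attributes does equally well, up to a constant factor in the number of rows and a small fixed change in the failure probability (Theorem~\ref{thm:sum}). This fails if the original sanitisation may itself use a seed (Example~\ref{ex:seed}).

\item For product sanitisations as defined in \cite{HLM}, with no seed on either side, the full $n\e^2/d$ law holds for the mean squared error of every bounded Hilbert-valued query (Theorem~\ref{thm:acc}) and for every test between two hypotheses (Corollary~\ref{cor:test}). For $d>1$ the domain is again countable, although continuity of the query can replace this assumption.
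\end{itemize}

The proofs pass through the other kind of mechanism considered in \cite{HLM}, in which noise is added to the answer to a query. We show that sanitised rows and a noisy mean of features can be converted into one another at constant cost.

\subsection{Structure of paper}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:gauss} gives the conversions to and from Gaussian noise, and Section~\ref{sec:exchange} uses them to change $\e$. Section~\ref{sec:attr} treats rows with many attributes. Section~\ref{sec:acc} deals with accuracy in the absence of a seed, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The letters $C,c$ denote positive universal constants, which may change from line to line. The constants $C_\eta$ and $C_{r,\eta}$ depend only on their subscripts. A \emph{sign} is a random variable with values in $\{-1,1\}$. Throughout, $\e,\e'\in(0,1]$ and $\eta\in(0,1)$.

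\subsection{Database Model}

Rows take values in a separable metric space $D$ with its Borel $\sigma$-algebra, and we fix a point $x_0\in D$. Unlike \cite{HLM}, where the database is fixed, we draw the rows independently from an unknown distribution $P$. This assumption is used for accuracy only; privacy holds for every database. We write $Pf=\int f\,dP$.

\subsection{Sanitisations and Protocols}

A \emph{randomiser} is a Markov kernel $Q=(Q_x)_{x\in D}$ from $D$ to a Polish space. It is \emph{$\e$-private} if $Q_x(A)\le e^\e Q_{x'}(A)$ for all $x,x'$ and all measurable $A$. The \emph{report} of a random row has law $Q_P=\int Q_x\,P(dx)$. A \emph{product sanitisation} applies one fixed randomiser independently to all rows.

\begin{definition}[Protocol]
An \emph{$\e$-private protocol} draws a public random seed, independent of the data, and proceeds in rounds. In each round it uses the seed and the earlier reports to choose a number of fresh rows and an $\e$-private randomiser for each of them. Its output is a function of the seed and the reports. It \emph{has $n$ rows} if it never uses more than $n$. All choices are measurable.
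\end{definition}

One-round protocols are called \emph{non-interactive}. Protocols with no limit on the number of rounds are the \emph{sequentially interactive} protocols of \cite{DJW}.

\begin{definition}[Spread]
A randomiser is \emph{moderate} if $Q_x(dz)=u_x(z)\,\nu(dz)$ for a probability measure $\nu$ and a jointly measurable $u$ with values in $[1/e,e]$. Its \emph{spread} is
\[
s(Q)=\sup_{x,x'}\|u_x-u_{x'}\|_{L^2(\nu)}^2 .
\]
\end{definition}

An $\e$-private randomiser is moderate with $\nu=Q_{x_0}$, and its density can be chosen in $[e^{-\e},e^\e]$. Hence
\begin{equation}\label{eq:spread}
|u_x-u_{x'}|\le3\e,\qquad s(Q)\le9\e^2 .
\end{equation}
The usual martingale construction makes this density jointly measurable in $x$, $z$ and any further parameter, such as the seed. We write $u_P=\int u_x\,P(dx)$ for the density of $Q_P$.

\subsection{Query Model}

A \emph{task} assigns to each distribution $P$ a measurable set of acceptable outputs. A protocol \emph{solves it with failure probability $\beta$} if, for every $P$, its output is acceptable with probability at least $1-\beta$. Estimating a query to within a given distance in any metric space is a task, as are testing and learning. A restriction on $P$ is expressed by accepting every output when the restriction fails. We write $N_r(\e,\beta)$ for the least number of rows needed by an $r$-round $\e$-private protocol, where $1\le r\le\infty$.

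One protocol \emph{$\eta$-simulates} another if, for every $P$, the laws of their outputs are within total variation distance $\eta$.

\subsection{Gaussian Releases}

A \emph{Gaussian release with budget $m$} is one observation $Y\sim\Nor(P\Phi,I_k)$, where $\Phi:D\to\R^k$ is measurable, $k$ is arbitrary, and $\|\Phi(x)\|^2\le m$ for all $x$.

Suppose that $\|\Phi(x)\|\le R$ for all $x$. Put
\[
v(x)=\Bigl(\Phi(x)/R,\ \sqrt{1-\|\Phi(x)\|^2/R^2}\Bigr),\qquad \tau=\tanh(\e/2)\ge\e/3 .
\]
The \emph{hemisphere randomiser} reports a vector $Z\in\R^{k+1}$ with density $1+\tau\sgn\ip{z}{v(x)}$ relative to the standard Gaussian measure. It is a Gaussian form of a mechanism in \cite{DJW}; see also \cite{AFT}. It is $\e$-private because $(1+\tau)/(1-\tau)=e^\e$. Since $v(x)$ is a unit vector and the sign function is odd,
\begin{equation}\label{eq:moments}
\Ex Z=c_0\tau\,Pv,\qquad \Ex ZZ^{\mathsf T}=I,\qquad\text{where } c_0=\sqrt{2/\pi}.
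\end{equation}

\section{Sanitisations and Gaussian Noise}\label{sec:gauss}

We first generate the report of a row from Gaussian observations. This has to be done exactly, since any error would be incurred $n$ times. The first two lemmas give a Bernoulli factory, in the sense of \cite{KO}, whose precision is chosen before any data are seen.

\begin{lemma}\label{lem:sine}
There are a constant $\sigma>0$ and a random pair $(\omega,\chi)$, with $\omega>0$, $\Ex\omega^4<\infty$ and $\chi\in\{-1,1\}$, such that
\[
e^{-\sigma^2/2}\,\Ex[\chi\sin(\omega t)]=t\qquad\text{whenever } |t|\le0.97 .
\]
\end{lemma}

\begin{proof}
Let $\ell=0.98$. The odd triangle wave of period $4\ell$ that equals $t$ on $[-\ell,\ell]$ is
\[
\frac{8\ell}{\pi^2}\sum_{j\text{ odd}}\frac{(-1)^{(j-1)/2}}{j^2}\sin(\omega_jt),\qquad \omega_j=\frac{j\pi}{2\ell}.
\]
The absolute values of its coefficients sum to $\ell$. Convolve it with a smooth even probability density supported in $[-0.01,0.01]$. The result $\sum_ja_j\sin(\omega_jt)$ equals $t$ for $|t|\le0.97$. The $a_j$ decay faster than any power of $j$, and $A=\sum_j|a_j|$ lies in $(0,\ell]$. Let $(\omega,\chi)=(\omega_j,\sgn a_j)$ with probability $|a_j|/A$, and define $\sigma$ by $e^{-\sigma^2/2}=A$.
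\end{proof}

\begin{lemma}\label{lem:coin}
Let $\psi:D\to[-0.97,0.97]$ be measurable and put $t=P\psi$. A sign with mean exactly $t$ can be generated, without knowledge of $P$, from either of the following:
\begin{enumerate}
\item[(i)] the pair $(\omega,\chi)$ and one observation $Y\sim\Nor(\omega t/\sigma,1)$;
\item[(ii)] the $\e$-private reports of a random number of rows, whose expectation is at most $C/\e^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), draw a sign with conditional mean $\chi\sin(\sigma Y)$. Since $\Ex[\sin(\sigma Y)\mid\omega,\chi]=e^{-\sigma^2/2}\sin(\omega t)$, Lemma~\ref{lem:sine} applies.

For (ii), draw $(\omega,\chi)$ and define $\alpha\in(0,\pi)$ and $\lambda$ by
\[
\tan\frac\alpha2=\frac{\sigma^2\tau}{2\omega},\qquad
\lambda=\frac{\sigma^2}{2(1-\cos\alpha)}=\frac{\sigma^2}{4}+\frac{\omega^2}{\sigma^2\tau^2}.
\]
Take a Poisson number of rows, with mean $\lambda$. A row with value $x$ reports a sign with mean $\tau\psi(x)$, which is $\e$-private. The sum $M$ of these signs satisfies
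\[
\Ex[e^{i\alpha M}\mid\omega,\chi]=\exp\bigl(-\lambda(1-\cos\alpha)+i\lambda\tau t\sin\alpha\bigr)=e^{-\sigma^2/2}e^{i\omega t}.
\]
A sign with conditional mean $\chi\sin(\alpha M)$ therefore has mean $t$. Finally, $\Ex\lambda\le C/\e^2$.
\end{proof}

Rejection sampling from public candidates is used in \cite{KLNRS,BS}. The next lemma uses a version that always stops within five candidates.

\begin{lemma}\label{lem:toG}
Let $Q$ be moderate. There is a random map $\Phi:D\to\R^4$, drawn without reference to $P$, such that a sample from $Q_P$ can be generated exactly from the randomness defining $\Phi$ and an observation $Y\sim\Nor(P\Phi,I_4)$. For every $x$,
\begin{equation}\label{eq:Phi}
\Ex\|\Phi(x)\|^2\le Cs(Q),\qquad \Ex\|\Phi(x)\|^4\le Cs(Q).
\end{equation}
\end{lemma}

\begin{proof}
Draw $z_1,\dots,z_5$ independently from $\nu$. Put $b=(3/4)^4$ and
\[
h_x(z)=\frac{u_x(z)-b}{4(1-b)},\qquad \psi_a(x)=2h_x(z_a)-1\quad(1\le a\le4).
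\]
As $u\in[1/e,e]$, we have $0.018<h<0.88$, so $|\psi_a|\le0.97$.

Suppose that, given the $z_a$, we have four independent signs with means $P\psi_a$. Output $z_a$ for the first $a$ whose sign is $+1$, and output $z_5$ if there is none. The candidate $z_a$ has sign $+1$ with probability $h_P(z_a)$, where $h_P=\int h_x\,P(dx)$ and $\int h_P\,d\nu=1/4$. The output therefore has density
\[
\sum_{a=1}^4(3/4)^{a-1}h_P+b=4(1-b)h_P+b=u_P .
\]

To obtain the signs, draw independent copies $(\omega_a,\chi_a)$ of the pair in Lemma~\ref{lem:sine}, and put
\[
\Phi_a(x)=\frac{\omega_a}{\sigma}\bigl(\psi_a(x)-\psi_a(x_0)\bigr).
\]
Add the known quantity $\omega_a\psi_a(x_0)/\sigma$ to $Y_a$ and apply Lemma~\ref{lem:coin}(i). Since $2(1-b)>1$,
\begin{equation}\label{eq:coord}
|\Phi_a(x)|\le\frac{\omega_a}{\sigma}\,|u_x(z_a)-u_{x_0}(z_a)| .
\end{equation}
Now (\ref{eq:Phi}) follows because $\omega_a$ is independent of $z_a$, $\Ex\omega^4<\infty$ and $|u_x-u_{x_0}|\le e$.
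\end{proof}

The reverse conversion is a central limit theorem in total variation, with no dependence on the dimension. We use Lindeberg's replacement method. Taking a Poisson number of reports cancels a second-order error that would otherwise not tend to zero.

\begin{lemma}\label{lem:fromG}
Let $R\ge1$ and let $\Phi:D\to\R^k$ satisfy $\|\Phi(x)\|\le R$ for all $x$. From the reports of at most $CR^2/\e^2$ rows under the $\e$-private hemisphere randomiser, one can generate a vector whose law is within total variation $C/R$ of $\Nor(P\Phi,I_k)$, for every $P$.
\end{lemma}

\begin{proof}
Let $N=\lceil4\pi R^2/\tau^2\rceil$. Let $Z_1,\dots,Z_N$ be the reports and put $\mu=\Ex Z_1$, so that $\|\mu\|\le\tau$. Take independent standard Gaussian vectors $g_0,\dots,g_N$ in $\R^{k+1}$ and an independent Poisson process $(K_t)$ of rate one. Put
\[
S_j=N^{-1/2}(Z_1+\dots+Z_j+g_{j+1}+\dots+g_N).
\]
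We claim that the law of $S_{\min(K_{N/2},N)}+g_0$ is within $C\tau/\sqrt N\le C/R$ of $\Nor(\sqrt N\mu/2,\,2I)$.

The claim implies the lemma. By (\ref{eq:moments}), the first $k$ coordinates of $\sqrt N\mu/2$ equal $\gamma P\Phi$, where $\gamma=\sqrt Nc_0\tau/(2R)$ and $\gamma^2\ge2$. Keep these coordinates, divide by $\gamma$, and add independent Gaussian noise of covariance $(1-2/\gamma^2)I_k$.

To prove the claim, fix a Borel set $B$ and define
\[
H(y)=\Prob(y+g_0\in B),\qquad A_j(y)=\Ex H(y+S_j).
\]
Differentiating the Gaussian density shows that the $p$th derivative of $H$ along any unit vector is at most $\sqrt{p!}$ in absolute value. We first show that, for $j<N$,
\begin{equation}\label{eq:step}
\bigl|A_{j+1}(y)-A_j(y)-N^{-1/2}\ip{\nabla A_j(y)}{\mu}\bigr|\le C\tau N^{-3/2}.
\end{equation}

Condition on the value $x$ of row $j+1$. The laws of $Z_{j+1}$ and $g_{j+1}$ then differ only in the component along $v(x)$. Condition also on the orthogonal component and on the other summands. The difference $A_{j+1}(y)-A_j(y)$ is thus an average of terms $\tau\,\Ex[\sgn(\xi)f(\xi)]$, where $\xi\sim\Nor(0,1)$ and
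\[
f(\xi)=H\bigl(w+\xi v(x)/\sqrt N\bigr)
\]
for a vector $w$ fixed by the conditioning. We have $|f'''|\le CN^{-3/2}$. Taylor expansion at $0$ and the symmetry of $\xi$ give
\[
\Ex[\sgn(\xi)f(\xi)]=c_0f'(0)+O(N^{-3/2})=c_0\,\Ex f'(\xi)+O(N^{-3/2}).
\]
Averaging $\Ex f'(\xi)$ over $w$ gives $N^{-1/2}\ip{\nabla A_j(y)}{v(x)}$. Averaging over $x$ and using (\ref{eq:moments}) proves (\ref{eq:step}).

Now put
\[
F(t)=\Ex A_{\min(K_t,N)}\bigl((N/2-t)\mu/\sqrt N\bigr),\qquad 0\le t\le N/2 .
\]
Then $F(0)$ and $F(N/2)$ are the probabilities of $B$ under the two laws in the claim. On the event $K_t=j<N$, the contributions to $F'(t)$ from a jump of the process and from the moving argument add up to the expression estimated in (\ref{eq:step}). On the event $K_t\ge N$, only the moving argument contributes. Hence
\[
|F'(t)|\le C\tau N^{-3/2}+\tau N^{-1/2}\,\Prob(K_t\ge N).
\]
Chebyshev's inequality gives $\Prob(K_t\ge N)\le2/N$. Integrating over $t$ proves the claim.
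\end{proof}

Together, the two conversions show that the cost of reproducing a collection of reports is controlled by their total spread, however many reports there are.

\begin{proposition}[Compression]\label{pro:comp}
Let $Q^1,\dots,Q^n$ be moderate, with $\sum_is(Q^i)\le m$. There is a one-round $\e'$-private protocol with at most $C(m+\eta^{-2})/\e'^2$ rows whose output is within total variation $\eta$ of $Q^1_P\otimes\dots\otimes Q^n_P$, for every $P$. It applies a single hemisphere randomiser, chosen by the seed, to all of its rows.
\end{proposition}

\begin{proof}
Use the seed to draw the maps of Lemma~\ref{lem:toG} independently for the $n$ randomisers, and concatenate them into $\Phi:D\to\R^{4n}$. From the seed and $Y\sim\Nor(P\Phi,I)$ we could generate the required product law exactly.

Fix $x$ and put $V=\|\Phi(x)\|^2$. By (\ref{eq:Phi}) and independence, both $\Ex V$ and $\Var V$ are at most $C_1m$, for a universal $C_1$. Put $R^2=2C_1m+C_2^2/\eta^2$, where $C_2$ is a large constant, and let $\bar\Phi(x)$ be the projection of $\Phi(x)$ onto the ball of radius $R$. If $V>R^2$, then $V-\Ex V\ge R^2/2$. Therefore
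\[
\Ex\|\Phi(x)-\bar\Phi(x)\|\le\frac{\Ex(V-R^2)_+}{R}\le\frac{2\Var V}{R^3}\le\frac1R .
\]
The total variation distance between $\Nor(a,I)$ and $\Nor(a',I)$ is at most $\|a-a'\|$. Replacing $\Phi$ by $\bar\Phi$ thus changes the joint law of the seed and $Y$ by at most $1/R$. Given the seed, apply Lemma~\ref{lem:fromG} to $\bar\Phi$ with parameter $\e'$. The total error is at most $C/R$, which is at most $\eta$ if $C_2$ is large enough.
\end{proof}

\section{Exchanging Rows for Privacy}\label{sec:exchange}

\begin{theorem}[Rate of Exchange]\label{thm:rounds}
Let $\e,\e'\in(0,1]$. Every $r$-round $\e$-private protocol with $n$ rows is $\eta$-simulated by an $r$-round $\e'$-private protocol with at most
\[
C\,\frac{n\e^2+r^3\eta^{-2}}{\e'^2}
\]
rows.
\end{theorem}

\begin{proof}
Given the seed and the earlier reports, a round with $n_t$ rows consists of moderate randomisers whose total spread is at most $9n_t\e^2$, by (\ref{eq:spread}). Simulate it using Proposition~\ref{pro:comp}, with error $\eta/r$ and at most $C(n_t\e^2+r^2\eta^{-2})/\e'^2$ rows. Pass the simulated reports to the original protocol and continue. The errors and the numbers of rows add over the $r$ rounds.
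\end{proof}

When the number of rounds is large, the simulation must also compress the interaction. We guess a whole block of the conversation and test the guess with a few rows. Blockwise rejection sampling of this kind comes from communication complexity \cite{BBCR,BM}. It is possible here because the Gaussian log-likelihood ratio of a block is only quadratic in $P$.

\begin{theorem}[Sequential Protocols]\label{thm:seq}
Let $\e,\e'\in(0,1]$ and put $m=n\e^2$. Every sequentially interactive $\e$-private protocol with $n$ rows is $\eta$-simulated by a sequentially interactive $\e'$-private protocol with at most
\[
C_\eta\,\frac{(m+1)\log(m+2)}{\e'^2}
\]
rows. If $\e=1$, then $C_\eta n/\e'^2$ rows suffice.
\end{theorem}

\begin{proof}
For the last assertion, generate the four signs in the proof of Lemma~\ref{lem:toG} by Lemma~\ref{lem:coin}(ii). This reproduces the protocol exactly, using at most $Cn/\e'^2$ rows in expectation. Stop if $1/\eta$ times this number would be exceeded. We now prove the main assertion.

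\emph{Reduction to blocks.} By Lemma~\ref{lem:toG}, the output can be generated exactly from a seed and $4n$ successive observations $Y_i\sim\Nor(P\phi_i,1)$. Here $\phi_i:D\to\R$ is determined by the seed and $Y_1,\dots,Y_{i-1}$. By (\ref{eq:spread}) and (\ref{eq:coord}), $\|\phi_i\|_\infty\le a_i$, where $a_i=3\e\omega_i/\sigma$ and the $\omega_i$ are part of the seed. By Markov's inequality,
\[
\sum_ia_i^2\le B:=C(m+1)/\eta
\]
except with probability $\eta/3$. In the exceptional case we give an arbitrary output. From now on the seed is fixed.

Let $\kappa\in(0,1]$, to be chosen later. An observation of $\phi_i$ can be recovered from $p$ observations of $\phi_i/\sqrt p$, by adding them and dividing by $\sqrt p$. This replacement does not change $\sum_i a_i^2$, so we may assume that every $a_i^2\le\kappa$. Group consecutive observations greedily into blocks with $\sum a_i^2\le\kappa$. There are at most $L=2B/\kappa+1$ blocks.

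\emph{The likelihood of a block.} Fix the observations preceding a block. Let $y$ and $y'$ be independent standard Gaussian vectors indexed by the block, and let the $\phi_i$ be the functions chosen when the observations are $y$. Put
\[
S(x)=\sum_iy_i\phi_i(x),\qquad S'(x)=\sum_iy_i'\phi_i(x).
\]
Write $\Ex'$ for expectation over $y'$ alone. Relative to the law of $y$, the true observations in the block have density
\[
\Lambda=\exp\Bigl(PS-\tfrac12\sum_i(P\phi_i)^2\Bigr)=\exp\bigl(PS-\tfrac12\Ex'(PS')^2\bigr).
\]
Let $\bar S$ and $\bar S'$ be the functions $S$ and $S'$ clipped to $[-1/2,1/2]$. Put
\[
q=\Ex'(P\bar S')^2\in[0,1/4],\qquad \bar\Lambda=\exp(P\bar S-q/2).
\]

Each $\phi_i$ depends only on earlier coordinates of $y$. Hence $\Ex e^{\lambda S(x)}\le e^{\lambda^2\kappa/2}$ for every fixed $x$ and real $\lambda$, and the same holds for $S'(x)$. Integrating the resulting tail bound and applying Jensen's inequality gives
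\[
\Ex(PS-P\bar S)^2\le4e^{-1/(8\kappa)},\qquad \Ex(PS'-P\bar S')^2\le4e^{-1/(8\kappa)} .
\]
Jensen's inequality also gives $\Ex e^{2PS}\le e^2$ and $\Ex(PS')^2\le1$. Since
\[
|\Lambda-\bar\Lambda|\le|PS-P\bar S|\,(e^{PS}+e^{1/2})+\Ex'\bigl|(PS')^2-(P\bar S')^2\bigr|,
\]
the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:block}
\Ex|\Lambda-\bar\Lambda|\le Ce^{-1/(16\kappa)} .
\end{equation}
As $\Ex\Lambda=1$, the same bound holds for the total variation distance between the densities $\Lambda$ and $\bar\Lambda/\Ex\bar\Lambda$.

\emph{Sampling a block.} Draw $y$ and run two independent tests, generating all signs by Lemma~\ref{lem:coin}(ii) with parameter $\e'$.
\begin{enumerate}
\item Generate a Poisson(2) number of signs with mean $P\bar S$. Pass if all are $+1$. This has probability $e^{P\bar S-1}$.
\item Repeat the following a Poisson(1) number of times: draw a fresh $y'$ and multiply two independent signs with mean $P\bar S'$. Each product has mean $q$. Pass if all products are $-1$. This has probability $e^{-(1+q)/2}$.
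\end{enumerate}
Accept $y$ if both tests pass, and otherwise start again. Given $y$, the acceptance probability is $e^{-3/2}\bar\Lambda\ge e^{-3}$. The accepted vector therefore has density $\bar\Lambda/\Ex\bar\Lambda$. Each trial uses at most $C/\e'^2$ rows in expectation, so by Wald's identity the same is true of the whole block.

Choose $1/\kappa=C\log(2B/\eta)$, with $C$ large enough for the errors (\ref{eq:block}) of the $L$ blocks to total at most $\eta/3$. The expected number of rows is at most $CL/\e'^2$. Stopping at $3/\eta$ times this number adds an error of at most $\eta/3$ and gives the stated bound.
\end{proof}

\begin{corollary}\label{cor:law}
For every task, all $\e,\e'\in(0,1]$ and every finite $r$,
\[
\e'^2N_r(\e',\beta+\eta)\le C_{r,\eta}\,\e^2N_r(\e,\beta).
\]
If $m=\e^2N_\infty(\e,\beta)$, then $\e'^2N_\infty(\e',\beta+\eta)\le C_\eta\,m\log(m+2)$. The logarithm may be omitted when $\e=1$.
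\end{corollary}

\begin{proof}
Let a protocol solve the task with $n$ rows. If $n\e^2>\eta^2$, the additive terms in Theorems~\ref{thm:rounds} and~\ref{thm:seq} can be absorbed into the constants.

Suppose that $n\e^2\le\eta^2$. The relative entropy of $Q_P$ with respect to $Q_{x_0}$ is at most $\int(u_P-1)\log u_P\,d\nu\le2\e^2$. By the chain rule and Pinsker's inequality, running the protocol on copies of $x_0$ changes the law of its output by at most $\eta$. No rows are then needed.
\end{proof}

The parameters $\e$ and $\e'$ can be interchanged, so the corollary gives both upper and lower bounds. Any bound proved at one privacy level transfers to all of $(0,1]$. For tests, a majority vote removes the change in failure probability.

\medskip\noindent\textbf{Remark:} Theorems~\ref{thm:rounds} and~\ref{thm:seq} also apply when the original randomisers are only $(\e,\delta)$-private, as in \cite{HLM}, with error $\eta+2n\delta$. A reduction of this type appears in \cite{BNS}. Take the absolutely continuous part of $Q_x$ relative to $Q_{x_0}$ and clip its density to $[e^{-\e},e^\e]$. This removes mass at most $\delta$, including the singular part, and adds mass at most $\delta$. Restore total mass one by mixing with the constant $e^{-\e}$ or $e^\e$. The result is within total variation $2\delta$ of $Q_x$, and the bounds on its density are all that the two proofs use.

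\section{Product Sanitisations of Many Attributes}\label{sec:attr}

Suppose now that each row is a vector in $D^d$, and that privacy must protect the whole row. We want to solve a given task for each attribute. This means that, for every distribution $P$ on $D^d$ and every $j$, the $j$th answer is acceptable for the marginal $P_j$ with probability at least $1-\beta$.

One solution divides the rows into $d$ groups and uses $dN_1(\e,\beta)$ rows. A randomiser acting on the whole row might be expected to do better. The next lemma shows that it must reveal little about some attribute.

\begin{lemma}\label{lem:weak}
Let $D$ be countable and let $Q$ be an $\e$-private randomiser on $D^d$. There are an index $j$ and a random rule extending each $x\in D$ to a row with $j$th attribute $x$, such that applying $Q$ to the extended row defines a moderate randomiser on $D$ with spread at most $64\e^2/d$.
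\end{lemma}

\begin{proof}
Regard the density of $Q$ as a map $U_d:D^d\to L^2(\nu)$. It satisfies $\|U_d-1\|\le2\e$. We define maps $U_j:D^j\to L^2(\nu)$ by backward induction. For $w\in D^{j-1}$, let $\Delta_j(w)$ be the diameter of $\{U_j(w,x):x\in D\}$. Choose $a(w),b(w)\in D$ with
\[
\|U_j(w,a(w))-U_j(w,b(w))\|\ge\Delta_j(w)/2,
\]
and let $U_{j-1}(w)$ be the midpoint of these two vectors.

Generate $X_1,\dots,X_d$ in order, extending each prefix $w$ by $a(w)$ or $b(w)$ with equal probability. Then $U_j(X_1,\dots,X_j)$ is a martingale whose $j$th increment has norm at least $\Delta_j(X_1,\dots,X_{j-1})/4$. The increments are orthogonal, so
\[
\frac1{16}\sum_{j=1}^d\Ex\,\Delta_j(X_1,\dots,X_{j-1})^2\le\Ex\|U_d(X_1,\dots,X_d)-1\|^2\le4\e^2 .
\]
Hence $\Delta_j(w)^2\le64\e^2/d$ for some $j$ and $w$. Given $x$, start from the prefix $(w,x)$ and complete the row by the same random rule. The resulting randomiser has density $U_j(w,x)$, which takes values in $[e^{-\e},e^\e]$. Its spread is $\Delta_j(w)^2$.
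\end{proof}

\begin{theorem}[Direct Sum]\label{thm:sum}
Let $D$ be countable and $\e\in(0,1]$. Suppose that an $\e$-private product sanitisation of $n$ rows in $D^d$ solves a task for each attribute, with failure probability $\beta$. Then
\[
d\,N_1(\e,\beta+\eta)\le C_\eta\,n .
\]
\end{theorem}

\begin{proof}
Let $Q'$ and $j$ be given by Lemma~\ref{lem:weak}. Extending a row drawn from $P$ gives a distribution on $D^d$ with $j$th marginal $P$. Thus $n$ reports from $Q'$ solve the task for a single attribute. Their total spread is at most $m=64n\e^2/d$.

If $m>\eta^2/2$, Proposition~\ref{pro:comp} simulates them with at most $C_\eta m/\e^2=64C_\eta n/d$ rows. Otherwise, use the bound $\chi^2(Q'_P\|Q'_{x_0})\le e\,s(Q')$. With Pinsker's inequality, it shows that their law is within $\sqrt{em/2}\le\eta$ of a law that does not depend on $P$. No rows are then needed.
\end{proof}

\noindent\textbf{Remark:} If $D$ is finite, Lemma~\ref{lem:weak} holds with the other attributes drawn independently of $x$ and of one another. Consider a game in which player $j$ chooses the law of $X_j$ and receives the variance of the vector $\Ex[U_d(X)\mid X_j]$. Each payoff is continuous, and concave in the player's own strategy, so there is an equilibrium \cite{Rosen}. The payoffs sum to at most $4\e^2$, by orthogonality. Deviations to two-point laws show that the spread for attribute $j$ is at most four times its payoff. For finite $D$, therefore, Theorems~\ref{thm:sum} and~\ref{thm:acc} hold even if the attributes are promised to be independent.

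\medskip
The sanitisation in Theorem~\ref{thm:sum} has no seed, and this restriction is necessary.

\begin{example}\label{ex:seed}
Let $\e=1$, let $k$ be large, and take $D=\{1,\dots,k\}\times\{-1,1\}$. For $\vartheta\in\{-1,1\}^k$, let $P_\vartheta$ be the law of $(a,\vartheta_a)$ with $a$ uniform. The task is to output any one pair $(a,\vartheta_a)$.

We first show that $N_1(1,0.4)\ge ck^2/\log k$. Flipping $\vartheta_a$ changes $P_\vartheta$ by $1/k$ in total variation. Given the seed, the corresponding log-likelihood ratio is a sum of $n$ independent terms, each bounded by $C/k$ and with mean at most $C/k^2$. If $n\le ck^2/\log k$, Hoeffding's inequality shows that all $k$ of these sums are at most $0.1$ with probability at least $0.99$. Take $\vartheta$ uniform and pair it with the vector obtained by flipping the coordinate that is output. The success probability $p$ then satisfies $p\le e^{0.1}(1-p)+0.01$, so $p<0.6$. By Theorem~\ref{thm:sum}, a product sanitisation for $d=k$ attributes with $\beta=1/3$ needs at least $ck^3/\log k$ rows.

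With a seed, $O(k^2\log k)$ rows suffice. Draw independent uniform indices $a_1^*,\dots,a_k^*$. For a row $x=((a_j,b_j))_j$, put $\Phi_j(x)=b_j\mathbf 1\{a_j=a_j^*\}$. If the $j$th marginal is $P_\vartheta$, then $P\Phi_j=\vartheta_{a_j^*}/k$. For each fixed $x$, the quantity $\|\Phi(x)\|^2$ is binomial with mean one, and it exceeds $C\log k$ with probability at most $k^{-3}$. Set $\Phi(x)=0$ when this happens. With probability at least $1-1/k$, this changes every $P\Phi_j$ by at most $k^{-2}$. By (\ref{eq:moments}), the hemisphere randomiser now estimates each coordinate with variance $O(\log k/n)$, which gives the required sign.
\end{example}

\section{Accuracy}\label{sec:acc}

We now remove the seed from the upper bounds as well. Let $\mathcal P$ be any nonempty set of distributions on $D$. Let $\theta$ be a query on $\mathcal P$ with values in a separable Hilbert space, and assume that
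\[
\Delta=\sup_{P,P'\in\mathcal P}\|\theta(P)-\theta(P')\|^2<\infty .
\]
No linearity or continuity is assumed. Define the optimal error of a product sanitisation by
\[
\E(n,\e,d)=\inf\ \sup_{P,\,j\,:\,P_j\in\mathcal P}\Ex\|\hat\theta_j-\theta(P_j)\|^2 .
\]
The infimum is over $\e$-private product sanitisations of $n$ rows in $D^d$ and over estimators $\hat\theta_j$. The supremum is over distributions $P$ on $D^d$ and indices $j$.

Let $\G(m)$ be the infimum of $\sup_{P\in\mathcal P}\Ex\|\hat\theta(Y)-\theta(P)\|^2$ over Gaussian releases $Y$ with budget $m$ and over estimators. The feature map is now fixed, with no seed. The function $\G$ is nonincreasing. In both problems we may take estimators to be deterministic, by Jensen's inequality. We may also project them onto the closed convex hull of $\theta(\mathcal P)$, after which the loss is at most $\Delta$.

In place of simulating reports, we transfer estimators from one model to the other. The first lemma is related to the comparison of channels by $\chi^2$-divergence \cite{MP}. The second rests on the classical isometry between Gaussian and Poisson chaos; see \cite{LP}.

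\begin{lemma}\label{lem:lower}
Let $Q$ be a moderate randomiser on $D$. Every estimator based on $n$ reports from $Q$ has maximal mean squared error at least $\G(e\,n\,s(Q))$.
\end{lemma}

\begin{proof}
Let $f_0=1,f_1,f_2,\dots$ be an orthonormal basis of $L^2(\nu)$. A bounded estimator can be approximated in $L^2(\nu^n)$ by a finite sum
\[
T=\sum_{a\in\{0,\dots,k\}^n}t_a\prod_{i=1}^nf_{a_i}(z_i)
\]
with vector coefficients. Since $u_P\le e$, the approximation holds in $L^2(Q_P^n)$ uniformly in $P$. It is therefore enough to treat $T$.

Put $\Psi(x)=\sqrt e\,\bigl(\int f_a\,dQ_x\bigr)_{a=1}^k$ and let $Y\sim\Nor(P\Psi,I_k)$. Define a linear map $J$ on the span of $f_0,\dots,f_k$ by $Jf_0=1$ and $Jf_a=Y_a/\sqrt e$. For every $P$ and every $f$ in this span,
\[
\Ex\,Jf=\int f\,dQ_P,\qquad \Var(Jf)=e^{-1}\Var_\nu(f)\le\Var_{Q_P}(f),
\]
where the inequality uses $u_P\ge1/e$. Thus $J$ fixes constants and contracts the $L^2$ norm for every $P$. Its $n$-fold tensor power has the same properties, also for Hilbert-valued functions. Applying it to $T-\theta(P)$ shows that the estimator $J^{\otimes n}T$, based on $n$ independent copies of $Y$, has no greater error than $T$.

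By sufficiency of the sample mean, these copies can be generated from one Gaussian release with feature map $\sqrt n\,(\Psi-\Psi(x_0))$. By Bessel's inequality, its budget is at most $e\,n\,s(Q)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $m>0$ and $\lambda=m/(c_0\tau)^2$. Using a Poisson$(\lambda)$ number of reports from a suitable $\e$-private hemisphere randomiser, one can achieve maximal mean squared error arbitrarily close to $\G(m)$, or smaller.
\end{lemma}

\begin{proof}
Fix a Gaussian release $Y\sim\Nor(P\Phi,I_k)$ with budget $m$, and a bounded estimator. The functions
\[
G_\xi(Y)=\exp\bigl(\ip{\xi}{Y}-\|\xi\|^2/2\bigr),\qquad \xi\in\R^k,
\]
span a dense subspace of $L^4(\Nor(0,I_k))$. By the Cauchy--Schwarz inequality,
\[
\|f\|^2_{L^2(\Nor(P\Phi,I))}\le e^{m/2}\,\|f\|^2_{L^4(\Nor(0,I))}.
\]
We may therefore approximate the estimator, uniformly in $P$, by a finite sum $\sum_lt_lG_{\xi_l}$.

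Use the hemisphere randomiser for $\Phi$ with $R=\sqrt m$, and let $Z_i'$ consist of the first $k$ coordinates of the $i$th report. By (\ref{eq:moments}), $\Ex Z_i'=P\Phi/\sqrt\lambda$ and $\Ex Z_i'Z_i'^{\mathsf T}=I$. For $K\sim\mathrm{Poisson}(\lambda)$, put
\[
F_\xi=\prod_{i=1}^K\Bigl(1+\ip{\xi}{Z_i'}/\sqrt\lambda\Bigr).
\]
The generating function of $K$ gives
\[
\Ex F_\xi F_\zeta=\exp\bigl(\ip{\xi+\zeta}{P\Phi}+\ip{\xi}{\zeta}\bigr)=\Ex G_\xi G_\zeta .
\]
As $F_0=G_0=1$, the estimators $\sum_lt_lF_{\xi_l}$ and $\sum_lt_lG_{\xi_l}$ have the same mean squared error for every $P$.
\end{proof}

\begin{theorem}[Effective Sample Size]\label{thm:acc}
Let $\e\in(0,1]$, and suppose that $d=1$ or that $D$ is countable. For every bounded Hilbert-valued query,
\[
\G\Bigl(175\,\frac{n\e^2}{d}\Bigr)\ \le\ \E(n,\e,d)\ \le\ 9\,\G\Bigl(\frac1{57}\cdot\frac{n\e^2}{d}\Bigr).
\]
The upper bound holds for every $D$.
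\end{theorem}

\begin{proof}
The lower bound follows from Lemmas~\ref{lem:weak} and~\ref{lem:lower}, since $64e<175$. When $d=1$, use (\ref{eq:spread}) in place of Lemma~\ref{lem:weak}.

For the upper bound, we first note that
\begin{equation}\label{eq:two}
\G(m)\ge\Delta e^{-m}/8 .
\end{equation}
Indeed, the means of a Gaussian release under $P$ and $P'$ are at distance at most $2\sqrt m$. The Hellinger affinity of the two densities is at least $e^{-m/2}$, so their minimum has integral at least $e^{-m}/2$. At every observation, the two losses sum to at least $\|\theta(P)-\theta(P')\|^2/2$. This proves (\ref{eq:two}).

Put $\lambda=n/(4d)$ and $m=\lambda c_0^2\tau^2$, so that $n\e^2/(57d)\le m\le\lambda$. Each row chooses an attribute uniformly at random. It reports the index, together with the report of the randomiser in Lemma~\ref{lem:upper} for that attribute. This is an $\e$-private product sanitisation.

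The number $M$ of reports on attribute $j$ is binomial with parameters $n$ and $1/d$. Draw an independent $K\sim\mathrm{Poisson}(\lambda)$. If $K\le M$, apply the estimator of Lemma~\ref{lem:upper} to the first $K$ of these reports. Otherwise, output a fixed point of $\theta(\mathcal P)$. We have
\[
\Prob(K>M)\le\Ex\,2^{K-M}=e^\lambda\Bigl(1-\frac1{2d}\Bigr)^n\le e^{-\lambda}\le e^{-m}.
\]
Hence $\E(n,\e,d)\le\G(m)+\Delta e^{-m}\le9\,\G(m)$, by (\ref{eq:two}).
\end{proof}

\noindent\textbf{Remark:} Countability is unnecessary for queries that are stable under rounding. Suppose that $\theta$ is defined for all distributions on $D$, and that moving every point by at most $t$ changes $\theta$ by an amount tending uniformly to zero with $t$. Apply the lower bound to a countable dense subset $D_0$. Restriction to $D_0$ cannot increase $\E$. Composing feature maps with a fine rounding to $D_0$ shows that $\G$ for $D$ is at most $\G$ for $D_0$. The theorem therefore covers such queries on numerical and functional data for every $d$.

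\medskip\noindent\textbf{Remark:} Let $\rho$ be a separable metric of the form $\rho(a,b)=\|\iota(a)-\iota(b)\|^2$, for a map $\iota$ into a Hilbert space. Examples are the discrete metric and the $L^p$ distances for $1\le p\le2$ \cite{Sch}. Apply the theorem to $\iota\circ\theta$ and round the estimate to an almost nearest point in the range of $\iota$. This gives the same law for the expected error $\Ex\rho(\hat\theta,\theta)$ used in \cite{HLM}, at the cost of a further factor $4$.

\begin{corollary}\label{cor:test}
Consider a test between two disjoint nonempty sets of distributions on a countable space $D$. Let $N$ be the least number of rows with which a $1$-private product sanitisation solves it with failure probability $1/3$. For every $\e\in(0,1]$, an $\e$-private product sanitisation needs $\Theta(dN/\e^2)$ rows to solve it for each of $d$ attributes with failure probability $1/3$. The implied constants are universal.
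\end{corollary}

\begin{proof}
Let $\theta\in\{0,1\}$ indicate the true hypothesis. A majority vote over a constant number of repetitions turns failure probability $1/3$ into mean squared error at most $10^{-3}$. Conversely, thresholding turns mean squared error at most $9\cdot10^{-3}$ into failure probability below $1/3$.

Theorem~\ref{thm:acc} now gives $\G(CN)\le10^{-3}$, and so $O(dN/\e^2)$ rows suffice. If $n$ rows suffice, it gives $\G(Cn\e^2/d)\le10^{-3}$, and so $N\le\lceil Cn\e^2/d\rceil$. The ceiling can be absorbed, because (\ref{eq:two}) forces $n\e^2/d\ge c$.
\end{proof}

\begin{example}
Without a seed, testing whether one attribute is uniform on $k$ symbols or at total variation distance at least $\alpha$ from uniform takes $\Theta(k^{3/2}/(\alpha^2\e^2))$ rows \cite{ACFST}. By Corollary~\ref{cor:test}, a product sanitisation that supports this test for each of $d$ attributes takes $\Theta(dk^{3/2}/(\alpha^2\e^2))$ rows. No further analysis of the testing problem is required.
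\end{example}

\section{Concluding Remarks}\label{sec:conc}

For independent, identically distributed rows and $\e\le1$, the effective sample size $n\e^2$ is a property of local privacy itself. With a public seed and a fixed number of rounds, it governs every task on every data space. For product sanitisations without a seed, $n\e^2/d$ governs tests and bounded Hilbert-valued queries under the assumptions of Section~\ref{sec:acc}.

Some bound on $\e$ is needed. For large $\e$, further relaxing privacy can improve the estimation of a histogram on a large alphabet exponentially \cite{YB}, while it improves the estimation of a binary mean by at most a constant factor. Our simulations also rely on each row being used only once, so they do not cover the fully interactive model of \cite{JMNR}.

Two questions remain. We do not know whether the logarithm in Theorem~\ref{thm:seq} is necessary. Nor do we know whether Theorem~\ref{thm:acc} extends to queries with values in an arbitrary metric space; for such queries our general upper bounds use a seed.

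\end{document}
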